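\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asump}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem*{informal}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
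\newcommand{\Bx}{\mathcal{B}_{\x}}
\newcommand{\Bu}{\mathcal{B}_{\bu}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\title{The Exact Threshold for Acceleration of Nesterov's Momentum\\ under Partial Strong Convexity, and Narrower Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Kyrillidis proved that Nesterov's momentum accelerates on objectives that are strongly convex in one block of parameters and only Lipschitz in the other. Their theorem needs the coupling $\eps$ between the blocks to be $O(\kappa^{-3/4})$, where $\kappa$ is the condition number, together with a second smallness condition on the gradient. We remove the second condition and show that the exact threshold is $\eps=1$. For every $\eps<1$, the textbook step size and momentum give the rate $1-(1-\eps)/(4\sqrt\kappa)$. For large $\kappa$, no constant choice of parameters improves this rate beyond the value of the constant $4$. For $\eps\ge1$, every constant choice fails to converge on some objective. As a consequence, the width that suffices for accelerated training of deep ReLU networks on $n$ samples drops from $n^{5.5}$ to $n^2$ under the same initialization, and nearly linear width suffices for two-layer networks.
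\end{abstract}

\section{Introduction}

Momentum is routinely used to train neural networks, although its classical guarantee, the rate $1-1/\sqrt\kappa$ in place of $1-\Theta(1/\kappa)$, concerns smooth strongly convex functions \citep{nesterov}. The training loss of a ReLU network is neither smooth nor convex. With enough width it satisfies a Polyak--\L ojasiewicz (PL) inequality near initialization \citep{nguyen}, but that inequality does not permit acceleration in the worst case \citep{yue}.

\citet{liao} identified a structure that does. They study
\begin{equation}\label{eq:problem}
\min_{\x,\bu} f(\x,\bu),
\end{equation}
where $f$ is $\mu$-strongly convex and $L$-smooth in $\x$, the global minimum $f^\star$ can be reached by moving $\x$ alone, and the dependence on $\bu$ is only Lipschitz. In a network, $\x$ is a part of the output layer and $\bu$ collects the other weights. The algorithm does not know this partition and updates everything. If $G$ is the Lipschitz constant of $\sqrt{2(f-f^\star)}$ in $\bu$, the interference from $\bu$ is measured by the \emph{coupling} $\eps=G^2/\mu$.

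In their analysis gradient descent tolerates a constant coupling, whereas Nesterov's momentum needs $\eps=O(\kappa^{-3/4})$, with $\kappa=L/\mu$. It also needs $\nabla_{\x}f$ to have a small Lipschitz constant $G_2$ in $\bu$. The guarantee is therefore most restrictive on ill-conditioned problems, where acceleration matters most. This leads to the question: \emph{how much coupling can Nesterov's momentum tolerate?}

\medskip\noindent\textbf{Our contribution.} We answer this question exactly and determine the optimal rate up to an absolute constant.

\begin{informal}[Informal statement of Theorems \ref{thm:main} and \ref{thm:lower}]
If $\eps<1$, Nesterov's momentum with its textbook parameters satisfies
\[
f(\x_k,\bu_k)-f^\star\le 15\Big(1-\frac{1-\eps}{4\sqrt\kappa}\Big)^k\big(f(\x_0,\bu_0)-f^\star\big).
\]
For large $\kappa$, no constant step size and momentum guarantee a rate better than $1-60(1-\eps)/\sqrt\kappa$. If $\eps\ge1$, none guarantee convergence.
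\end{informal}

Table \ref{tab} compares the hypotheses. Those of \citet{liao} involve four powers of $\kappa$, and all four disappear. This leads to much narrower networks.

\begin{informal}[Informal statement of Theorem \ref{thm:nn} and Corollary \ref{cor:nn}]
Under the data model and initialization of \citet{liao}, Nesterov's momentum trains all layers of a deep ReLU network to zero loss at the rate $1-1/(8\sqrt\kappa)$ once the last hidden layer has width $\Omega(n^2)$. For two-layer networks with LeCun's initialization, width $\widetilde\Omega(n)$ suffices.
\end{informal}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{liao} & This paper\\
\midrule
Coupling & $\eps\lesssim\kappa^{-3/4}$ & $\eps<1$ (necessary)\\
Gradient condition & $G^2G_2^2\lesssim\mu^3\kappa^{-3/2}$ & none\\
Radius in $\x$ & $\kappa^{1/4}\rho_0/\sqrt\mu$ & $(1-\eps)^{-1}\rho_0/\sqrt\mu$\\
Radius in $\bu$ & $\kappa^{3/4}G\rho_0/\mu$ & $(1-\eps)^{-1}G\rho_0/\mu$\\
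Width of deep ReLU network & $n^{4.5}\max\{n,d_0^2\}$ & $n^2$\\
\bottomrule
\end{tabular}
\caption{Requirements for acceleration, with constant factors omitted. The radii describe the region in which the assumptions must hold, $\rho_0^2=2(f(\x_0,\bu_0)-f^\star)$, and $d_0$ is the input dimension.}
\label{tab}
\end{table}

\subsection{Related Works}

\textbf{Momentum in neural network training.} \citet{wang} and \citet{liu} prove acceleration of the heavy ball method and of Nesterov's momentum, respectively, for two-layer ReLU networks of width $\widetilde\Omega(n^4\kappa^2)$. They train only the hidden layer, and their $\kappa$ is that of the neural tangent kernel, so their setting differs from ours. \citet{xu} treat matrix factorization and linear networks. For deep ReLU networks, the only earlier acceleration theorem we know is that of \citet{liao}. We take from that paper the problem class, the use of a moving minimizer as reference point, and the rotation of the output layer. Controlling a deep network through its last hidden features is the approach of \citet{nguyen}, whose result for gradient descent under a similar Gaussian initialization needs width at least cubic in $n$.

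\medskip\noindent\textbf{Acceleration without convexity.} Accelerated rates are known under aiming conditions \citep{gupta,hermant} and locally for $C^2$ functions with the PL property \citep{feng}. These results assume smoothness in all variables, which fails in our setting.

\medskip\noindent\textbf{Robustness of momentum.} Our proof is a small-gain argument in the sense of control theory \citep{zames}. Such tools were brought to first-order methods by \citet{lessard}, and storage functions by \citet{hu}. \citet{gurbuzbalaban} studies the $\ell_2$ gain of momentum methods under additive gradient errors and finds, on quadratics, that Nesterov's method can be both accelerated and optimally robust. Lemma \ref{lem:gain} is a sharp statement in the same spirit for a different perturbation, a drift of the objective itself, and it holds for all smooth strongly convex functions.

\section{Problem Setup and Assumptions}\label{sec:setup}

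\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. The gradients in $\x$ and $\bu$ are $\nabla_1f$ and $\nabla_2f$. We put
\[
\rho(\x,\bu)=\sqrt{2(f(\x,\bu)-f^\star)},\qquad \rho_0=\rho(\x_0,\bu_0).
\]
The sets $\Bx$ and $\Bu$ are the open balls around $\x_0$ and $\bu_0$ with radii $R_{\x},R_{\bu}\in(0,\infty]$. Starting from $(\y_0,\bv_0)=(\x_0,\bu_0)$, Nesterov's momentum for \eqref{eq:problem} is
\begin{equation}\label{eq:nag}
\begin{aligned}
\x_{k+1}&=\y_k-\eta\nabla_1f(\y_k,\bv_k), &\qquad \y_{k+1}&=\x_{k+1}+\beta(\x_{k+1}-\x_k),\\
\bu_{k+1}&=\bv_k-\eta\nabla_2f(\y_k,\bv_k), & \bv_{k+1}&=\bu_{k+1}+\beta(\bu_{k+1}-\bu_k).
\end{aligned}
\end{equation}

\begin{asump}\label{as:convex}
For each $\bu\in\Bu$, the function $f(\cdot,\bu)$ is $\mu$-strongly convex and $L$-smooth, and its minimum value is $f^\star$. Its minimizer is denoted by $\x^\star(\bu)$.
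\end{asump}

\begin{asump}\label{as:lip}
For all $\x\in\Bx$ and $\bu,\bv\in\Bu$,
\[
|\rho(\x,\bu)-\rho(\x,\bv)|\le G\norm{\bu-\bv},\qquad \norm{\nabla_2f(\x,\bu)}\le G\rho(\x,\bu).
\]
\end{asump}

Since $f=f^\star+\rho^2/2$, the second inequality follows from the first when $\nabla_2f$ is a gradient or a Clarke subgradient of $f(\x,\cdot)$. We list it so that $\nabla_2f$ may be any vector that obeys it, such as the output of backpropagation.

\begin{defin}
The condition number is $\kappa=L/\mu$ and the coupling is $\eps=G^2/\mu$. Enlarging $L$ if necessary, we assume $\kappa\ge4$.
\end{defin}

Assumption \ref{as:convex} combines Assumptions 1, 2 and 6 of \citet{liao}. By the next lemma, their Assumptions 3 and 4 imply Assumption \ref{as:lip}. Their Assumption 5, which introduces $G_2$, is not used.

\begin{lemma}\label{lem:composite}
Let $f=g\circ h$, where $g$ is $L_2$-smooth with $\min g=f^\star$, and $h(\x,\cdot)$ is $G_1$-Lipschitz on $\Bu$ for each $\x\in\Bx$. Then $\rho(\x,\cdot)$ is $G$-Lipschitz on $\Bu$ with $G=G_1\sqrt{L_2}$.
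\end{lemma}

\section{Accelerated Convergence up to the Threshold}\label{sec:main}

\subsection{Warmup: Gradient Descent}

Take infinite radii, $\beta=0$ and $\eta=1/L$. The step in $\x$ multiplies $\rho$ by at most $1-1/\kappa$; see \eqref{eq:I3}. The step in $\bu$ has length at most $\eta G\rho$, so it adds at most $\eta G^2\rho=\eps\rho/\kappa$. Hence
\[
\rho(\x_{k+1},\bu_{k+1})\le\Big(1-\frac{1-\eps}{\kappa}\Big)\rho(\x_k,\bu_k),
\]
and gradient descent converges whenever $\eps<1$.

\subsection{Acceleration of Nesterov's Momentum}

Our main theorem says that Nesterov's momentum accelerates on this entire range. Its parameters do not depend on $\eps$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:convex} and \ref{as:lip} hold with
\begin{equation}\label{eq:req}
\eps<1,\qquad R_{\x}\ge\frac{80\rho_0}{(1-\eps)\sqrt\mu},\qquad R_{\bu}\ge\frac{80G\rho_0}{(1-\eps)\mu}.
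\end{equation}
Run \eqref{eq:nag} with $\eta=1/L$ and $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then for all $k\ge0$ we have $\x_k,\y_k\in\Bx$, $\bu_k,\bv_k\in\Bu$, and
\[
f(\x_k,\bu_k)-f^\star\le15\Big(1-\frac{1-\eps}{4\sqrt\kappa}\Big)^k\big(f(\x_0,\bu_0)-f^\star\big).
\]
\end{theorem}

In the notation of \citet{liao}, the only smallness condition left is $G_1^2L_2<\mu$. Our prefactor is $15$ where theirs is $2$. Neither the threshold nor the order of the rate can be improved by tuning.

\begin{theorem}\label{thm:lower}
Fix $\mu>0$, $\kappa\ge4$, $\eps\ge0$, $\eta>0$ and $\beta\in[0,1)$. In each case below there is an objective satisfying Assumptions \ref{as:convex} and \ref{as:lip} with infinite radii, and an initial point with $\rho_0>0$, such that \eqref{eq:nag} queries only points of differentiability and behaves as follows.
\begin{enumerate}
\item[(a)] If $\eps\ge1$, then $f(\x_k,\bu_k)-f^\star\ge\frac14(f(\x_0,\bu_0)-f^\star)$ for all $k$.
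\item[(b)] If $\eps<1$ and $\kappa\ge800$, then
$\displaystyle\limsup_{k\to\infty}\big(f(\x_k,\bu_k)-f^\star\big)^{1/k}\ge1-\frac{60(1-\eps)}{\sqrt\kappa}$.
\end{enumerate}
\end{theorem}

For $1/2<\eps<1$, the same construction shows that the iterates in Theorem \ref{thm:main} can travel a constant fraction of both radii in \eqref{eq:req}; see Appendix \ref{app:lower}.

\subsection{Technical Difficulty}

We view $(\x_k,\y_k)$ as a run of Nesterov's method on the changing objective $f(\cdot,\bv_k)$. Two difficulties arise.

\medskip\noindent\textbf{Difficulty 1.} \emph{The minimizer $\x^\star(\bv_k)$ moves, and we have no Lipschitz bound on $\nabla_1f$ in $\bu$ with which to perturb its optimality condition.}

\medskip\noindent Function values are enough, because all the functions $f(\cdot,\bu)$ have the same minimum.

\begin{lemma}\label{lem:move}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold and let $\bu,\bv\in\Bu$. Then $\sqrt\mu\norm{\x-\x^\star(\bv)}\le\rho(\x,\bv)$ for every $\x$. If $\x^\star(\bu)\in\Bx$, then $\sqrt\mu\norm{\x^\star(\bu)-\x^\star(\bv)}\le G\norm{\bu-\bv}$.
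\end{lemma}

\noindent\textbf{Difficulty 2.} \emph{The two blocks form a feedback loop. The residual drives $\bu$, momentum amplifies this motion by $1/(1-\beta)$, and the motion raises the residual. To reach $\eps=1$ we cannot lose even a constant factor around the loop, and the classical Lyapunov function does lose one.}

\medskip\noindent We therefore build a second potential, which is tight along the worst trajectory. On that trajectory the minimizer recedes exactly as fast as the iterate approaches it.

\subsection{Proof Overview}\label{sec:overview}

Throughout this subsection the hypotheses of Theorem \ref{thm:main} hold. Let $\alpha=\kappa^{-1/2}\le1/2$, so that $\beta=\frac{1-\alpha}{1+\alpha}$. Write $\x_k^\star=\x^\star(\bv_k)$ and
\begin{gather*}
p_k=\rho(\x_k,\bv_k),\qquad r_k=\rho(\y_k,\bv_k),\qquad \Delta_k=G\norm{\bv_{k+1}-\bv_k},\\
\w_k=\sqrt L\,(\y_k-\x_k),\qquad \z_k=\sqrt\mu\,(\y_k-\x_k^\star)+\w_k.
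\end{gather*}
We call $\Delta_k$ the drift. We use the constants
\begin{gather*}
c_1=3-\alpha,\qquad c_2=4-3\alpha+\alpha^2,\\
s=\frac{\alpha^2}{1-\beta}=\frac{\alpha(1+\alpha)}2,\qquad M=\frac{2(5-4\alpha+\alpha^2)}{\alpha},\qquad N=Ms^2,
\end{gather*}
and the three potentials
\[
E_k=p_k^2+\norm{\z_k}^2,\qquad
S_k=c_1p_k^2+c_2\norm{\z_k}^2-(1+\alpha)^2\norm{\w_k}^2,\qquad
V_k=\sum_{j<k}\beta^{k+1-j}r_j^2.
\]
Call step $k$ \emph{admissible} if $\y_j\in\Bx$ and $\bv_j\in\Bu$ for all $j\le k$, and also $\x_{k+1},\x_k^\star\in\Bx$ and $\bv_{k+1}\in\Bu$.

The potential $E_k$ is the classical one \citep{bansal}. It contracts up to an error caused by the drift.

\begin{lemma}\label{lem:classical}
If step $k$ is admissible, then $E_{k+1}\le(1-\alpha/2)E_k+\frac M2\Delta_k^2$.
\end{lemma}

The next lemma is the main step. It says that the $\ell_2$ gain from the drift to the residual is at most $1/s$.

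\begin{lemma}\label{lem:gain}
If $\bv_k\in\Bu$, then $E_k/2\le S_k\le4E_k$. If step $k$ is admissible, then
\[
S_{k+1}-S_k\le M\big(\Delta_k^2-s^2r_k^2\big).
\]
\end{lemma}

In the other direction the gain is at most $\eps s$, so the gain around the loop is at most $\eps$.

\begin{lemma}\label{lem:filter}
If step $k$ is admissible, then $D_k:=r_k^2+V_k-V_{k+1}$ satisfies $D_k\ge\alpha V_k$ and $\Delta_k^2\le\eps^2s^2D_k$.
\end{lemma}

We combine the three lemmas through the Lyapunov function
\[
\Psi_k=(1-\eps^2)E_k+\eps^2(S_k+NV_k).
\]
Lemma \ref{lem:gain} and the inequality $1+3\eps^2\le2(1+\eps)$ give
\begin{equation}\label{eq:sandwich}
\tfrac12E_k+\eps^2NV_k\le\Psi_k\le2(1+\eps)\big(E_k+\eps^2NV_k\big).
\end{equation}
At an admissible step, the lemmas show that $S_k+NV_k$ decreases by at least $(1-\eps^2)ND_k$, and that $E_{k+1}-E_k\le-\frac\alpha2E_k+\frac12\eps^2ND_k$. Therefore
\begin{equation}\label{eq:contract}
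\Psi_{k+1}-\Psi_k\le-\frac{1-\eps^2}{2}\big(\alpha E_k+\eps^2ND_k\big)
\le-\frac{(1-\eps^2)\alpha}{2}\big(E_k+\eps^2NV_k\big)
\le-\frac{(1-\eps)\alpha}{4}\Psi_k.
\end{equation}
Appendix \ref{app:main} proves the lemmas and shows by induction that every step is admissible.

\section{Realizations of Assumptions \ref{as:convex} and \ref{as:lip}}\label{sec:real}

\subsection{Additive Model}

Let $\A_1$ be square and invertible, let $\sigma$ be $B$-Lipschitz, and consider
\begin{equation}\label{eq:additive}
f(\x,\bu)=\tfrac12\norm{\A_1\x+\sigma(\A_2\bu)-\mathbf b}^2,
\end{equation}
with $\nabla_2f$ a Clarke subgradient. Our assumptions hold with infinite radii, $f^\star=0$, $\mu=\sigma_{\min}(\A_1)^2$, $L=\max\{\norm{\A_1}^2,4\mu\}$ and $G=B\norm{\A_2}$. This gives the following.

\begin{corollary}
If $B\norm{\A_2}<\sigma_{\min}(\A_1)$, the conclusion of Theorem \ref{thm:main} holds for \eqref{eq:additive} from every initial point, with $\eps=B^2\norm{\A_2}^2/\sigma_{\min}(\A_1)^2$.
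\end{corollary}

The earlier requirement was $B\norm{\A_2}\lesssim\kappa^{-3/4}\sigma_{\min}(\A_1)$ \citep{liao}. The objectives in Theorem \ref{thm:lower} have the form \eqref{eq:additive}, so the new condition is sharp for this model.

\subsection{Deep ReLU Neural Networks}

Let $\X\in\R^{n\times d_0}$ and $\Y\in\R^{n\times d_\Lambda}$ be the data, and let $\bm\theta=(\W_1,\dots,\W_\Lambda)$ with $\W_\ell\in\R^{d_{\ell-1}\times d_\ell}$ and $\Lambda\ge2$. With $\sigma$ the entrywise ReLU, set
\[
\F_0=\X,\qquad \F_\ell=\sigma(\F_{\ell-1}\W_\ell)\quad(1\le\ell<\Lambda),\qquad
\calL(\bm\theta)=\tfrac12\norm{\F_{\Lambda-1}\W_\Lambda-\Y}_F^2.
\]
All layers are trained, and gradients are computed by backpropagation with any convention $\sigma'(0)\in[0,1]$. Let $m=d_{\Lambda-1}\ge n$. Let $\smax$ and $\smin$ be the first and $n$-th singular values of $\F_{\Lambda-1}$ at initialization. The sensitivity of these features to the hidden weights is measured by
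\[
\Gamma(R)^2=\sup\Big\{\sum_{\ell=1}^{\Lambda-1}\norm{\F_{\ell-1}}^2\prod_{j=\ell+1}^{\Lambda-1}\norm{\W_j}^2\ :\ \sum_{\ell=1}^{\Lambda-1}\norm{\W_\ell-\W_\ell(0)}_F^2\le R^2\Big\}.
\]

\begin{lemma}\label{lem:nn}
Suppose that $\smin>0$, put $R=230\sqrt{2\calL(\bm\theta(0))}/\smin$, and suppose that
\begin{equation}\label{eq:nncond}
\Gamma(R)\big(\norm{\W_\Lambda(0)}+3R\big)\le\smin/2.
\end{equation}
Let $\kappa=4\smax^2/\smin^2$. Then Nesterov's momentum with $\eta=1/(2\smax^2)$ and $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ satisfies
\begin{equation}\label{eq:nnrate}
\calL(\bm\theta(k))\le15\Big(1-\frac1{8\sqrt\kappa}\Big)^k\calL(\bm\theta(0))\qquad\text{for all }k\ge0.
\end{equation}
\end{lemma}

This $\kappa$ is no larger than that of \citet{liao}, who replace $\smax$ by a product of norms. We now verify \eqref{eq:nncond} for independent Gaussian weights
\[
[\W_\ell(0)]_{ij}\sim\mathcal N(0,t^2/d_{\ell-1})\quad(\ell<\Lambda),\qquad [\W_\Lambda(0)]_{ij}\sim\mathcal N(0,\nu^2),
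\]
where $t\ge1$ and $\nu\ge0$. The usual scale is $t=1$.

\begin{theorem}\label{thm:nn}
For $K\ge1$ and $\delta\in(0,1)$ there is $C=C(\Lambda,K,\delta)$ with the following property. Let $\norm\X_F^2\le Knd_0$, $\norm\Y_F^2\le Kn$ and $\lambda\in(0,1]$. Assume one of the following.
\begin{enumerate}
\item[(i)] We have $d_{\ell-1}\le Kd_\ell$ for $1\le\ell<\Lambda$, and
\[
m\ge\frac{Cn^2}{\lambda^2t^{2\Lambda}},\qquad \nu^2\Big(m+\frac{nd_\Lambda}{\lambda}\Big)\le\frac{\lambda t^2}{Cn}.
\]
\item[(ii)] We have $\Lambda=2$, $t=1$, $\nu^2=1/m$, and $m\ge C(\norm\X^2+nd_2)/\lambda$.
\end{enumerate}
Then \eqref{eq:nnrate} holds with probability at least $1-\delta-\Pr[\smin^2<\lambda t^{2\Lambda-2}m]$.
\end{theorem}

The last probability is controlled by a result of \citet{nmm}, which \citet{liao} also use. We quote it in the form of \citet[Lemma 3.3]{nguyen}, specialized to our variances. The depth is treated as a constant.

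\begin{lemma}[\citealp{nmm}]\label{lem:nmm}
Let the rows of $\X$ be i.i.d.\ copies of a vector $\bm\xi$ with $\mathbb E\norm{\bm\xi}=\Theta(\sqrt{d_0})$, $\mathbb E\norm{\bm\xi}^2=\Theta(d_0)$ and $\mathbb E\norm{\bm\xi-\mathbb E\bm\xi}^2=\Omega(d_0)$. Assume that $\Pr[|\psi(\bm\xi)-\mathbb E\psi(\bm\xi)|>a]\le2e^{-ca^2}$ for an absolute constant $c>0$, all $a>0$ and all $1$-Lipschitz $\psi$. Put $d_*=\min_{0\le\ell\le\Lambda-2}d_\ell$ and $\Pi=\prod_{\ell=1}^{\Lambda-3}\log d_\ell$, and fix an even integer $r>0$. If $m=\Omega(n\log n\log(n/\delta))$ and $\Pi=o(d_*)$, then $\smin^2=\Theta(t^{2\Lambda-2}m)$ with probability at least $1-\delta-\delta'$, where
\[
\delta'=n^2\exp\Big(-\Omega\Big(\frac{d_*}{n^{2/(r-0.1)}\,\Pi}\Big)\Big).
\]
\end{lemma}

\begin{corollary}\label{cor:nn}
Assume the hypotheses of Lemma \ref{lem:nmm}, $\norm\Y_F^2=O(n)$, and $d_{\ell-1}=O(d_\ell)$ for $1\le\ell<\Lambda$. Then \eqref{eq:nnrate} holds with probability at least $1-3\delta-\delta'$ in each of the following cases, with constants depending on $\delta$ and $\Lambda$.
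\begin{enumerate}
\item[(a)] $t=1$, $\nu^2=m^{-3/2}$, $d_\Lambda\le n$, and $m=\Omega(n^2)$.
\item[(b)] $t=n^{1/(2\Lambda)}$, $\nu=0$, and $m=\Omega(n\log^2n)$.
\item[(c)] $\Lambda=2$, $t=1$, $\nu^2=1/m$, $d_2=O(1)$, $\mathbb E\norm\X^2=O(n)$, and $m=\Omega(n\log^2n)$.
\end{enumerate}
\end{corollary}

Case (a) is the initialization of \citet{liao}, whose theorem requires $m=\Omega(n^{4.5}\max\{n,d_0^2\})$. Case (b) uses the idea of enlarging the hidden weights from \citet[Section 3.1]{nguyen}. Case (c) is LeCun's initialization, and its condition on $\X$ holds for standard Gaussian data with $d_0\le n$. Since $\smin>0$ forces $m\ge n$, the widths in (b) and (c) are within logarithmic factors of the smallest at which the output layer can fit arbitrary labels.

\section{Conclusion}

Under partial strong convexity, Nesterov's momentum tolerates exactly as much coupling as gradient descent, and its optimal worst-case rate with constant parameters is $1-\Theta((1-\eps)/\sqrt\kappa)$ for large $\kappa$. Two questions remain open. First, our hard objectives are not smooth in $\bu$, so acceleration beyond $\eps=1$ may be possible under joint smoothness. Second, we have not shown that quadratic width is necessary for deep networks at the scale $t=1$. Reducing it may require information about activation patterns, which our analysis does not use.

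\begin{thebibliography}{99}
\small
\bibitem[Bansal and Gupta(2019)]{bansal} N. Bansal and A. Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15(4):1--32, 2019.
\bibitem[Feng and Yuan(2026)]{feng} Z. Feng and H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality. arXiv:2603.21516, 2026.
\bibitem[Gupta and Wojtowytsch(2025)]{gupta} K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. In \emph{ICLR}, 2025.
\bibitem[G\"urb\"uzbalaban(2023)]{gurbuzbalaban} M. G\"urb\"uzbalaban. Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance. Preprint, 2023.
\bibitem[Hermant(2026)]{hermant} J. Hermant. Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
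\bibitem[Hu and Lessard(2017)]{hu} B. Hu and L. Lessard. Dissipativity theory for Nesterov's accelerated method. In \emph{ICML}, 2017.
\bibitem[Lessard et~al.(2016)]{lessard} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1):57--95, 2016.
\bibitem[Liao and Kyrillidis(2024)]{liao} F. Liao and A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. In \emph{ALT}, PMLR 237:732--784, 2024. arXiv:2306.08109.
\bibitem[Liu et~al.(2022)]{liu} X. Liu, Z. Pan, and W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. \emph{Knowledge-Based Systems}, 251:109277, 2022.
\bibitem[Nesterov(2018)]{nesterov} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2nd edition, 2018.
\bibitem[Nguyen(2021)]{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. In \emph{ICML}, 2021. arXiv:2101.09612.
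\bibitem[Nguyen et~al.(2021)]{nmm} Q. Nguyen, M. Mondelli, and G. Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In \emph{ICML}, 2021.
\bibitem[Wang et~al.(2021)]{wang} J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. In \emph{ICML}, 2021.
\bibitem[Xu et~al.(2024)]{xu} Z. Xu, Y. Wang, T. Zhao, R. Ward, and M. Tao. Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. In \emph{NeurIPS}, 2024.
\bibitem[Yue et~al.(2023)]{yue} P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. In \emph{COLT}, 2023.
\bibitem[Zames(1966)]{zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 11(2):228--238, 1966.
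\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:setup}}

\subsection{Proof of Lemma \ref{lem:composite}}
A gradient step on $g$ with step size $1/L_2$ shows that $\norm{\nabla g}^2\le2L_2(g-f^\star)$. Hence, for $a>0$, the function $\sqrt{2(g-f^\star)+a}$ has gradient norm at most $\sqrt{L_2}$. Letting $a\to0$ shows that $\sqrt{2(g-f^\star)}$ is $\sqrt{L_2}$-Lipschitz. Composing with $h(\x,\cdot)$ proves the claim. \qed

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:move}}
Strong convexity gives $f(\x,\bv)-f^\star\ge\frac\mu2\norm{\x-\x^\star(\bv)}^2$, which is the first claim. For the second, take $\x=\x^\star(\bu)$ and use Assumption \ref{as:lip} together with $\rho(\x^\star(\bu),\bu)=0$. \qed

\subsection{One Step on a Fixed Objective}

This subsection assumes only that $\bv_k\in\Bu$. We drop the index $k$ from $p_k,r_k,\w_k,\z_k$ and put $\zeta=1-\alpha$. The function
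\[
\tilde f(\x)=f(\x,\bv_k)-f^\star-\tfrac\mu2\norm{\x-\x_k^\star}^2
\]
is convex and $(L-\mu)$-smooth, and it attains its minimum $0$ at $\x_k^\star$. Define
\[
\be=\sqrt\mu(\y_k-\x_k^\star),\quad \bh=\frac{\nabla\tilde f(\y_k)}{\sqrt L},\quad
\bg=\frac{\nabla_1f(\y_k,\bv_k)}{\sqrt L}=\alpha\be+\bh,\quad Q=\alpha\norm\be^2+2\inner\bh\be.
\]
Then $\z=\be+\w$ and $r^2=\norm\be^2+2\tilde f(\y_k)$, and expanding squares gives
\begin{equation}\label{eq:expand}
\norm\bg^2=\alpha Q+\norm\bh^2,\qquad
\alpha\norm\z^2+2\inner\bh\z=Q+2\inner\bg\w+\alpha\norm\w^2.
\end{equation}
The state after the step, measured against the same objective, is
\[
p_+=\rho(\x_{k+1},\bv_k),\qquad \z_+=\sqrt\mu(\y_{k+1}-\x_k^\star)+\w_{k+1}=\sqrt\mu(\x_{k+1}-\x_k^\star)+(1+\alpha)\w_{k+1}.
\]
From \eqref{eq:nag} we obtain
\begin{equation}\label{eq:step}
\sqrt\mu(\x_{k+1}-\x_k^\star)=(1-\alpha^2)\be-\alpha\bh,\qquad
(1+\alpha)\w_{k+1}=\zeta(\w-\bg),\qquad \z_+=\zeta\z-\bh.
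\end{equation}

We claim the following three inequalities:
\begin{align}
r^2&\le p^2+2\inner\bg\w-\alpha^2\norm\w^2,\label{eq:I1}\\
Q&\ge\alpha r^2+\frac{\alpha}{1-\alpha^2}\norm\bh^2,\label{eq:I2}\\
p_+^2&\le(1-\alpha^2)^2r^2-\norm\bh^2.\label{eq:I3}
\end{align}
Inequality \eqref{eq:I1} is strong convexity of $f(\cdot,\bv_k)$ between $\y_k$ and $\x_k$.

For \eqref{eq:I2}, the standard inequality for smooth convex functions \citep[Theorem 2.1.5]{nesterov} gives
\[
0=\tilde f(\x_k^\star)\ge\tilde f(\y_k)+\inner{\nabla\tilde f(\y_k)}{\x_k^\star-\y_k}+\frac{\norm{\nabla\tilde f(\y_k)}^2}{2(L-\mu)}.
\]
In our notation this reads
\begin{equation}\label{eq:coco}
2\inner\bh\be\ge2\alpha\tilde f(\y_k)+\frac\alpha{1-\alpha^2}\norm\bh^2.
\end{equation}
Adding $\alpha\norm\be^2$ to both sides yields \eqref{eq:I2}.

For \eqref{eq:I3}, note that $\x_{k+1}=(1-\alpha^2)\big(\y_k-\frac{\nabla\tilde f(\y_k)}{L-\mu}\big)+\alpha^2\x_k^\star$. Convexity and the descent lemma for $\tilde f$ give $2\tilde f(\x_{k+1})\le2(1-\alpha^2)\tilde f(\y_k)-\norm\bh^2$. With \eqref{eq:step} it follows that
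\[
p_+^2\le(1-\alpha^2)^2\norm\be^2-2\alpha(1-\alpha^2)\inner\bh\be+\alpha^2\norm\bh^2+2(1-\alpha^2)\tilde f(\y_k)-\norm\bh^2.
\]
Substituting \eqref{eq:coco} gives \eqref{eq:I3}.

We record three consequences. First, \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:expand} give $(1+\alpha)r^2\le p^2+\alpha\norm\z^2+2\inner\bh\z$. By \eqref{eq:I3} and \eqref{eq:step}, we recover the classical contraction
\begin{equation}\label{eq:classical}
p_+^2+\norm{\z_+}^2\le\zeta(1+\alpha)r^2+\zeta^2\norm\z^2-2\zeta\inner\bh\z\le\zeta E_k.
\end{equation}
Second, $(1+\alpha)\w=\z-\sqrt\mu(\x_k-\x_k^\star)$, so Lemma \ref{lem:move} gives
\begin{equation}\label{eq:w}
(1+\alpha)^2\norm\w^2\le(\norm\z+p)^2\le2E_k.
\end{equation}
Third, smoothness gives $\norm\bg\le r$, so $r^2\le p^2+2r\norm\w$ by \eqref{eq:I1}. Hence
\begin{equation}\label{eq:r}
r\le\norm\w+\sqrt{\norm\w^2+p^2}\le(\sqrt2+\sqrt3)\sqrt{E_k}.
\end{equation}

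\subsection{Proof of Lemma \ref{lem:classical}}
At an admissible step, Assumption \ref{as:lip} gives $p_{k+1}\le p_++\Delta_k$, and Lemma \ref{lem:move} gives $\norm{\z_{k+1}}\le\norm{\z_+}+\Delta_k$. Put $\tau=\alpha/(2\zeta)$. By Young's inequality,
\begin{equation}\label{eq:young}
(a+\Delta_k)^2\le(1+\tau)a^2+\frac{2-\alpha}\alpha\Delta_k^2
\qquad\text{and}\qquad
(a+\Delta_k)^2\le\frac{a^2}\zeta+\frac{\Delta_k^2}\alpha
\end{equation}
for all real $a$. We apply the first bound to both terms of $E_{k+1}$ and use \eqref{eq:classical}:
\[
E_{k+1}\le(1+\tau)\zeta E_k+\frac{2(2-\alpha)}\alpha\Delta_k^2.
\]
The lemma follows from $(1+\tau)\zeta=1-\alpha/2$ and $2(2-\alpha)\le5-4\alpha+\alpha^2$. \qed

\subsection{Proof of Lemma \ref{lem:gain}}
The bounds $E_k/2\le S_k\le4E_k$ follow from \eqref{eq:w} and $5/2\le c_1,c_2\le4$.

Apply the first bound in \eqref{eq:young} to $p_{k+1}$ and the second to $\norm{\z_{k+1}}$. Since $c_1(2-\alpha)+c_2=\alpha M$, we get $S_{k+1}-S_k\le M\Delta_k^2+J$, where $J$ is the sum of the four left-hand sides below:
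\begin{align*}
c_1(1+\tau)p_+^2&\le c_1(1+\tau)\big((1-\alpha^2)^2r^2-\norm\bh^2\big),\\
-c_1p^2&\le c_1\big(-r^2+2\inner\bg\w-\alpha^2\norm\w^2\big),\\
c_2\big(\norm{\z_+}^2/\zeta-\norm\z^2\big)&=c_2\big(-Q-2\inner\bg\w-\alpha\norm\w^2+\norm\bh^2/\zeta\big),\\
(1+\alpha)^2\big(\norm\w^2-\norm{\w_{k+1}}^2\big)&=4\alpha\norm\w^2+\zeta^2\big(2\inner\bg\w-\alpha Q-\norm\bh^2\big).
\end{align*}
The two inequalities are \eqref{eq:I3} and \eqref{eq:I1}. The two equalities follow from \eqref{eq:step} and \eqref{eq:expand}. It remains to show that $J\le-Nr^2$.

The constants satisfy $c_2=c_1+\zeta^2$ and $\alpha c_1+c_2=4$. The first identity cancels the terms in $\inner\bg\w$, and the second cancels those in $\norm\w^2$. The coefficient of $Q$ is $-c_3$, where $c_3=c_2+\alpha\zeta^2>0$. After we apply \eqref{eq:I2}, only $\norm\bh^2$ and $r^2$ remain.

Using $(1+\alpha)c_2-c_3=\alpha c_1$, the coefficient of $\norm\bh^2$ is
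\[
-c_1(1+\tau)+\frac{c_2}\zeta-\zeta^2-\frac{\alpha c_3}{1-\alpha^2}
=\frac\alpha\zeta\Big(c_2-\frac{c_1}2-\frac{c_3}{1+\alpha}\Big)
=-\frac{\alpha c_1}{2(1+\alpha)}<0.
\]
Using $c_1+\alpha c_3=(1+\alpha)^2(3-3\alpha+\alpha^2)$, the coefficient of $r^2$ is
\begin{align*}
c_1(1+\tau)(1-\alpha^2)^2-c_1-\alpha c_3
&=(1+\alpha)^2\Big(\frac{(3-\alpha)(2-\alpha)(1-\alpha)}2-(3-3\alpha+\alpha^2)\Big)\\
&=-\frac{\alpha(1+\alpha)^2(5-4\alpha+\alpha^2)}2=-N.
\end{align*}
Thus $J\le-Nr^2$. \qed

\subsection{Proof of Lemma \ref{lem:filter}}
Since $V_{k+1}=\beta V_k+\beta^2r_k^2$, we have $D_k=(1-\beta^2)r_k^2+(1-\beta)V_k$. As $1-\beta\ge\alpha$, this is at least $\alpha V_k$.

Let $\bq_j=\nabla_2f(\y_j,\bv_j)$, so that $\norm{\bq_j}\le Gr_j$ for $j\le k$. Unrolling \eqref{eq:nag} gives
\begin{equation}\label{eq:unroll}
\bu_{k+1}-\bu_k=-\eta\sum_{j\le k}\beta^{k-j}\bq_j,\qquad
\bv_{k+1}-\bv_k=-\eta\Big((1+\beta)\bq_k+\sum_{j<k}\beta^{k+1-j}\bq_j\Big).
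\end{equation}
Since $\eta G^2=\eps\alpha^2=\eps s(1-\beta)$, it follows that
\[
\Delta_k\le\eps s\Big((1-\beta^2)r_k+(1-\beta)\sum_{j<k}\beta^{k+1-j}r_j\Big).
\]
The weights in the bracket sum to at most $1$, so the Cauchy--Schwarz inequality gives $\Delta_k^2\le\eps^2s^2D_k$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $\chi=1-(1-\eps)\alpha/4$. We show by induction on $k$ that
\begin{equation}\label{eq:ind}
\x_j,\y_j\in\Bx,\qquad\bu_j,\bv_j\in\Bu,\qquad\Psi_j\le7\chi^j\rho_0^2\qquad\text{for all }j\le k.
\end{equation}

\noindent\textbf{Base case.} We have $\w_0=0$, $V_0=0$, $p_0=\rho_0$ and $\norm{\z_0}\le\rho_0$. Hence $E_0\le2\rho_0^2$ and $S_0\le7\rho_0^2$, so $\Psi_0\le7\rho_0^2$.

\medskip\noindent\textbf{Inductive step.} Assume \eqref{eq:ind}. By \eqref{eq:sandwich} and \eqref{eq:r}, we have $E_j\le14\chi^j\rho_0^2$ and $r_j\le12\chi^{j/2}\rho_0$ for $j\le k$. Thus
\[
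\sum_{j\le k}r_j\le\frac{24\rho_0}{1-\chi}=\frac{96\rho_0}{(1-\eps)\alpha}.
\]
Summing \eqref{eq:unroll} shows that, for $i\le k+1$, both $\bu_i-\bu_0$ and $\bv_i-\bu_0$ are combinations of $\bq_0,\dots,\bq_k$ with coefficients of absolute value at most $\eta/(1-\beta)=s/\mu\le3\alpha/(4\mu)$. Therefore
\[
\max\{\norm{\bu_i-\bu_0},\norm{\bv_i-\bu_0}\}\le\frac{72G\rho_0}{(1-\eps)\mu}<R_{\bu}\qquad(i\le k+1).
\]
Lemma \ref{lem:move} and Assumption \ref{as:lip} now give
\[
\sqrt\mu\norm{\x_k^\star-\x_0}\le\rho(\x_0,\bv_k)\le\rho_0+\frac{72\eps\rho_0}{1-\eps}\le\frac{72\rho_0}{1-\eps}.
\]
By Lemma \ref{lem:move} and \eqref{eq:classical}, both $\sqrt\mu(\x_{k+1}-\x_k^\star)$ and $\z_+$ have norm at most $\sqrt{E_k}\le4\rho_0$. So does their convex combination
\[
\sqrt\mu(\y_{k+1}-\x_k^\star)=\frac{\sqrt\mu(\x_{k+1}-\x_k^\star)+\alpha\z_+}{1+\alpha}.
\]
Hence $\x_k^\star$, $\x_{k+1}$ and $\y_{k+1}$ are within $76\rho_0/((1-\eps)\sqrt\mu)<R_{\x}$ of $\x_0$. Step $k$ is therefore admissible, and \eqref{eq:contract} gives $\Psi_{k+1}\le\chi\Psi_k$. This proves \eqref{eq:ind} for $k+1$.

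\medskip\noindent\textbf{From $\Psi_k$ to the objective.} By \eqref{eq:unroll}, $G\norm{\bv_k-\bu_k}\le\eps\alpha^2\sum_{j<k}\beta^{k-j}r_j$. For $\alpha\le1/2$ we have $N\ge\frac\alpha2(1+2\alpha)(5-4\alpha)\ge\frac52\alpha\ge10\alpha^3$. The Cauchy--Schwarz inequality then gives
\[
G^2\norm{\bv_k-\bu_k}^2\le\frac{\eps^2\alpha^4V_k}{1-\beta}\le\eps^2\alpha^3V_k\le\frac{\eps^2NV_k}{10}.
\]
Using it once more, together with \eqref{eq:sandwich},
\[
\rho(\x_k,\bu_k)^2\le\big(p_k+G\norm{\bv_k-\bu_k}\big)^2\le\Big(2+\frac1{10}\Big)\Big(\frac{p_k^2}2+\eps^2NV_k\Big)\le2.1\,\Psi_k\le15\chi^k\rho_0^2.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Rescaling $f$ and $\eta$, we may take $\mu=1$, $L=\kappa$ and $G=\sqrt\eps$. Identify $\R^3$ with $\mathbb C\times\R$. For a $G$-Lipschitz function $\varphi:\R\to\mathbb C$, consider
\begin{equation}\label{eq:hard}
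f(\x,u)=\tfrac12|\xi+\varphi(u)|^2+\tfrac\kappa2(\xi')^2,\qquad\x=(\xi,\xi')\in\mathbb C\times\R,\quad u\in\R.
\end{equation}
Both assumptions hold with infinite radii and $f^\star=0$. The next lemma shows that a suitable $\varphi$ makes the method behave as if the curvature in $\xi$ were any complex number at distance less than $\eps$ from $1$.

\begin{lemma}\label{lem:realize}
Let $\lambda_k\in\mathbb C$ satisfy $|\lambda_k-1|<\eps$. Define $a_0=b_0=1$ and
\[
a_{k+1}=(1-\eta\lambda_k)b_k,\qquad b_{k+1}=a_{k+1}+\beta(a_{k+1}-a_k).
\]
There is a $G$-Lipschitz $\varphi$ such that \eqref{eq:nag}, started at $\x_0=(1,0)$ and $u_0=0$, queries \eqref{eq:hard} only at points of differentiability and has $f(\x_k,u_k)=|a_k|^2/2$.
\end{lemma}

\begin{proof}
For a sequence $c$, define $P_k[c]$ and $T_k[c]$ by
\[
P_0=T_0=0,\qquad P_{k+1}=T_k+\eta c_k,\qquad T_{k+1}=P_{k+1}+\beta(P_{k+1}-P_k).
\]
Each consecutive difference in the list $P_0,T_0,P_1,T_1,\dots$ is a finite combination of the $c_j$ with nonnegative coefficients that do not depend on $c$. Set $u_k=P_k[G|b|]$ and $v_k=T_k[G|b|]$, where operations on sequences are termwise. These nodes satisfy $u_0\le v_0\le u_1\le v_1\le\cdots$. Prescribe
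\[
\varphi(u_k)=P_k[(1-\lambda)b],\qquad\varphi(v_k)=T_k[(1-\lambda)b].
\]
We have $|(1-\lambda_j)b_j|<G\cdot G|b_j|$ whenever $b_j\ne0$. So two consecutive nodes either coincide and carry the same value, or carry values that differ by strictly less than $G$ times their distance.

The nodes $v_k$ with $b_k\ne0$ are distinct, since $b_k\ne0$ implies $v_{k+1}>v_k$. On a small interval around each of them, let $\varphi$ be affine with slope $-Gb_k/|b_k|$. Interpolate linearly elsewhere between the nodes. By the strict inequality above, the intervals can be chosen so small that all slopes have modulus at most $G$. Extend $\varphi$ continuously by constants to the rest of $\R$.

Put $\x_k=(1-P_k[b],0)$ and $\y_k=(1-T_k[b],0)$. By linearity, $\xi+\varphi(u)$ equals $1-P_k[\lambda b]=a_k$ at $(\x_k,u_k)$ and $1-T_k[\lambda b]=b_k$ at $(\y_k,v_k)$. If $b_k\ne0$, the gradient at $(\y_k,v_k)$ is $\nabla_1f=(b_k,0)$ and $\nabla_2f=-G|b_k|$. If $b_k=0$, then $f$ vanishes to second order there, and the same formulas hold. These sequences therefore satisfy \eqref{eq:nag}.
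\end{proof}

\noindent\textbf{Part (a).} Take $\lambda_k=(1-\beta)2^{-k-2}/(1+\eta)\in(0,1)$, so that $|\lambda_k-1|<1\le\eps$. The coefficient of each $c_j$ in $P_k[c]$ and in $T_k[c]$ lies in $[0,\eta/(1-\beta)]$, and $\sum_j\eta\lambda_j/(1-\beta)\le1/2$. Since $a_k=1-P_k[\lambda b]$ and $b_k=1-T_k[\lambda b]$, induction gives $a_k,b_k\in[1/2,1]$ for all $k$. This proves (a).

\medskip\noindent\textbf{Part (b).} For a constant $\lambda_k=\lambda\ne0$ we have
\[
a_{k+1}=(1-\eta\lambda)\big((1+\beta)a_k-\beta a_{k-1}\big),\qquad a_{-1}=a_0=1.
\]
Write the roots of the characteristic polynomial $\pi(z)=z^2-(1-\eta\lambda)((1+\beta)z-\beta)$ as $1-\omega_1$ and $1-\omega_2$, with $|\omega_1|\le|\omega_2|$. Then
\begin{equation}\label{eq:vieta}
\omega_1\omega_2=\eta\lambda,\qquad\omega_1+\omega_2=1-\beta+(1+\beta)\eta\lambda.
\end{equation}
We have $a_k-(1-\omega_2)a_{k-1}=\omega_2(1-\omega_1)^k$, and likewise with the indices exchanged. Both $\omega_i$ are nonzero, so
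\begin{equation}\label{eq:roots}
\limsup_k|a_k|^{2/k}\ge\max_i|1-\omega_i|^2\ge1-2|\omega_1|.
\end{equation}

If $\eta>2/\kappa$, take $\varphi=0$ and $\x_0=(0,1)$. The coordinate $\xi'$ follows the recursion with $\lambda=\kappa$. Since $\pi(-1)=1+(1-\eta\kappa)(1+2\beta)<0$, there is a root below $-1$, and the claim follows from \eqref{eq:roots}. From now on $\eta\le2/\kappa\le1/400$. There are three cases.

\smallskip\noindent\emph{Case 1: $\eps\le1/2$.} Take $\varphi=0$ and $\x_0=(1,0)$, which realizes $\lambda=1$. Then $|\omega_1|\le\sqrt\eta\le2(1-\eps)\sqrt\eta$.

\smallskip\noindent\emph{Case 2: $\eps>1/2$ and $1-\beta\ge\sqrt\eta/5$.} Apply Lemma \ref{lem:realize} with $\lambda=2(1-\eps)$, which is allowed because $|\lambda-1|=2\eps-1<\eps$. By \eqref{eq:vieta}, $|\omega_2|\ge\sqrt\eta/10$, and hence $|\omega_1|\le20(1-\eps)\sqrt\eta$.

\smallskip In both cases $2|\omega_1|\le60(1-\eps)/\sqrt\kappa$, and \eqref{eq:roots} gives the claim.

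\smallskip\noindent\emph{Case 3: $\eps>1/2$ and $1-\beta<\sqrt\eta/5$.} Apply Lemma \ref{lem:realize} with $\lambda=1+\mathrm i/2$. By \eqref{eq:vieta} and $\sqrt\eta\le1/20$,
\[
\operatorname{Re}(\omega_1+\omega_2)\le0.3\sqrt\eta,\qquad
|\omega_2|\le|\omega_1+\omega_2|+|\omega_1\omega_2|^{1/2}\le(0.32+1.06)\sqrt\eta.
\]
If both roots had modulus at most $1$, both $\omega_i$ would have nonnegative real part. Then
\[
\frac\eta2=\operatorname{Im}(\omega_1\omega_2)\le(\operatorname{Re}\omega_1+\operatorname{Re}\omega_2)\,|\omega_2|\le0.42\,\eta,
\]
a contradiction. So one root has modulus greater than $1$, and \eqref{eq:roots} gives the claim. \qed

\medskip\noindent\textbf{The radii.} Let $1/2<\eps<1$, take $\lambda=2(1-\eps)$ in Lemma \ref{lem:realize}, and use the parameters of Theorem \ref{thm:main}. Then $\rho_0=1$, and $a_k\to0$ by that theorem. Thus
\[
\norm{\x_k-\x_0}=|P_k[b]|=\frac{|1-a_k|}\lambda\longrightarrow\frac1{2(1-\eps)},\qquad u_k=P_k[G|b|]\ge G\norm{\x_k-\x_0}.
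\]
Both radii in \eqref{eq:req} are attained up to a factor of $160$.

\section{Proofs for Section \ref{sec:real}}

\subsection{Proof of Lemma \ref{lem:nn}}
We may assume $\rho_0=\sqrt{2\calL(\bm\theta(0))}>0$. Write $\Gamma=\Gamma(R)$ and $\bm\Phi=\F_{\Lambda-1}$, and let $\bm\Phi_0$ be the initial value of $\bm\Phi$. Following \citet{liao}, choose an orthogonal matrix $[\U_1\ \U_2]$ whose first block $\U_1\in\R^{m\times n}$ spans the row space of $\bm\Phi_0$, and set
\[
\x=\U_1^\top\W_\Lambda,\qquad\bu=(\U_2^\top\W_\Lambda,\W_1,\dots,\W_{\Lambda-1}),
\]
regarded as vectors. This is an orthogonal change of variables, so it commutes with \eqref{eq:nag}. Take $R_{\x}=R_{\bu}=R$.

Along a line segment in $\Bu$, each $\F_\ell$ is a Lipschitz function of the segment parameter. At almost every point its derivative satisfies
\[
\norm{\dot\F_\ell}_F\le\norm{\dot\F_{\ell-1}}_F\norm{\W_\ell}+\norm{\F_{\ell-1}}\norm{\dot\W_\ell}_F.
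\]
Unrolling this bound, applying the Cauchy--Schwarz inequality and integrating gives
\[
\norm{\bm\Phi(\bu)-\bm\Phi(\bv)}_F\le\Gamma\norm{\bu-\bv}\qquad(\bu,\bv\in\Bu).
\]
In particular $\norm{\bm\Phi-\bm\Phi_0}\le\Gamma R\le\smin/6$ on $\Bu$, by \eqref{eq:nncond}.

\medskip\noindent\textbf{Assumption \ref{as:convex}.} The $n\times n$ matrix $\bm\Phi\U_1$ has all its singular values in $[\frac56\smin,\frac76\smax]$. So $f(\cdot,\bu)$ is a quadratic with minimum $0$, and we may take $\mu=\smin^2/2$ and $L=2\smax^2$.

\medskip\noindent\textbf{Assumption \ref{as:lip}.} On $\Bx\times\Bu$ we have $\norm{\W_\Lambda}\le\norm{\W_\Lambda(0)}+2R$. Since $\bm\Phi_0\U_2=0$, we also have $\norm{\bm\Phi\U_2}\le\Gamma R$. Changing first the hidden weights and then $\U_2^\top\W_\Lambda$ shows that the output $\bm\Phi\W_\Lambda$, and hence $\rho$, is Lipschitz in $\bu$ with constant
\[
\Gamma\big(\norm{\W_\Lambda(0)}+2R\big)+\Gamma R\le\smin/2=:G.
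\]
Backpropagation multiplies entrywise by numbers in $[0,1]$, so for $\ell<\Lambda$,
\[
\norm{\nabla_{\W_\ell}\calL}_F\le\rho\,\norm{\F_{\ell-1}}\prod_{j=\ell+1}^{\Lambda}\norm{\W_j}.
\]
The hidden gradients thus have joint norm at most $\Gamma\norm{\W_\Lambda}\rho$. The gradient in $\U_2^\top\W_\Lambda$ has norm at most $\Gamma R\rho$. Hence $\norm{\nabla_2f}\le G\rho$.

\medskip With these constants $\eps=1/2$. The radii required in \eqref{eq:req} are $160\sqrt2\,\rho_0/\smin$ and $160\rho_0/\smin$, and both are at most $R$. Theorem \ref{thm:main} gives \eqref{eq:nnrate}. \qed

\subsection{Proof of Theorem \ref{thm:nn}}
Here $\lesssim$ hides factors that depend only on $\Lambda$, $K$ and $\delta$. An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$. Also, conditionally on the hidden weights,
\[
\mathbb E\norm{\bm\Phi_0\W_\Lambda(0)}_F^2=\nu^2d_\Lambda\norm{\bm\Phi_0}_F^2.
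\]
By these facts and Markov's inequality, the bounds at initialization stated in each case below hold together with probability at least $1-\delta$. We intersect this event with $\{\smin^2\ge\lambda t^{2\Lambda-2}m\}$ and check \eqref{eq:nncond}.

\medskip\noindent\textbf{Case (i).} For $\ell<\Lambda$ put $\gamma_\ell=t\sqrt{d_\ell/d_{\ell-1}}\ge t/\sqrt K$, so that $\prod_{\ell<\Lambda}\gamma_\ell=t^{\Lambda-1}\sqrt{m/d_0}$. At initialization,
\[
\norm{\W_\ell(0)}\lesssim\gamma_\ell,\qquad
\norm{\W_\Lambda(0)}\lesssim\nu\sqrt{m+d_\Lambda},\qquad
\rho_0\lesssim\sqrt n+\nu\sqrt{d_\Lambda}\,\norm{\bm\Phi_0}_F.
\]
Since $\norm{\F_\ell}_F\le\norm\X_F\prod_{j\le\ell}\norm{\W_j}$, we have $\norm{\bm\Phi_0}_F\lesssim t^{\Lambda-1}\sqrt{nm}$. The two conditions in (i) then give
\[
\norm{\W_\Lambda(0)}+3R\lesssim\nu\sqrt{m+\frac{nd_\Lambda}\lambda}+t^{1-\Lambda}\sqrt{\frac n{\lambda m}}\le2t\sqrt{\frac\lambda{Cn}}.
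\]
For large $C$ this implies $R\le t$, so $\norm{\W_\ell}\lesssim\gamma_\ell$ throughout the ball that defines $\Gamma(R)$. The $\ell$-th term in that definition omits the factor $\norm{\W_\ell}$, so
\[
\Gamma(R)\lesssim\max_{\ell<\Lambda}\frac{t^{\Lambda-1}\sqrt{nm}}{\gamma_\ell}\lesssim t^{\Lambda-2}\sqrt{nm}.
\]
The left side of \eqref{eq:nncond} is therefore $\lesssim t^{\Lambda-1}\sqrt{\lambda m/C}\le\smin/\sqrt C$, which suffices for large $C$.

\medskip\noindent\textbf{Case (ii).} Now $\Gamma(R)=\norm\X\le\sqrt{\lambda m/C}\le\smin/\sqrt C$. We have $\mathbb E\norm{\bm\Phi_0}_F^2\le m\norm\X_F^2/d_0\le Knm$. So at initialization $\rho_0\lesssim\sqrt{nd_2}$ and $\norm{\W_2(0)}\lesssim1+\sqrt{d_2/m}\lesssim1$. It follows that $R\lesssim\sqrt{nd_2/(\lambda m)}\le1$, and the left side of \eqref{eq:nncond} is again $\lesssim\smin/\sqrt C$. \qed

\subsection{Proof of Corollary \ref{cor:nn}}
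By Markov's inequality, with probability at least $1-\delta$ we have $\norm\X_F^2=O(nd_0)$ and, in case (c), $\norm\X^2=O(n)$. We apply Theorem \ref{thm:nn} conditionally on such an $\X$, with the constant $\lambda$ supplied by Lemma \ref{lem:nmm}.

In case (a), $nd_\Lambda/\lambda\le m$, so $\nu^2(m+nd_\Lambda/\lambda)\le2m^{-1/2}$. Both conditions in (i) then hold when $m$ is a large enough multiple of $n^2$. In case (b), $t^{2\Lambda}=n$ and $\nu=0$, so (i) asks only for $m\ge Cn/\lambda^2$. In case (c), condition (ii) asks only for $m=\Omega(n)$. Averaging over $\X$, the total failure probability is at most $\delta+\delta+(\delta+\delta')$. \qed

\end{document}
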